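\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bx}{\bar x}
\newcommand{\eps}{\epsilon}
\newcommand{\tf}{\tilde f_S}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Step}{Step}

\begin{document}
\title{The oracle complexity of near-stationarity\\ for a hidden maximum of smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case cost of approximate stationarity is well understood for smooth functions. We determine it for the semi-structured nonsmooth model of Lewis and Wylie. The objective, bounded below, is a maximum of $k$ possibly nonconvex functions with Lipschitz $p$th derivatives, and the oracle returns the Taylor polynomial of one unnamed active component. Given the Lipschitz constant but not $k$, a deterministic bundle method comes within distance $\delta$ of an $\eps$-stationary point in $O\big(k(\eps^{-(p+1)/p}+\log\log\frac1\delta)\big)$ oracle calls, null steps included. No growth condition or constraint qualification is needed. For $k\ge2$, small tolerances and large dimension, this bound is optimal up to a constant factor, even among randomized methods that may also query individual components. The subproblems are convex when $p=1$, and otherwise require global optimization of an explicit model. For $p=2$ and Lipschitz gradients, a variant using only convex subproblems has exponent $5/3$ in place of $3/2$. It recovers $3/2$ for Lipschitz components whose nearly active gradients are uniformly affinely independent.
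\end{abstract}

\section{Introduction}
For a smooth nonconvex objective, the value of higher derivatives can be measured exactly. If the $p$th derivative is Lipschitz, then regularized Newton and tensor methods find a gradient of norm at most $\eps$ in $O(\eps^{-(p+1)/p})$ oracle calls \cite{NP,BGMST}, and in high dimension no method does better \cite{CDHS}.

Without smoothness, small subgradients may occur only on a kink, which a black-box method cannot expect to hit. We therefore need a second tolerance, and ask for a point within distance $\delta$ of one having a subgradient of norm at most $\eps$. For general Lipschitz functions this task is intractable \cite{KS}, although Goldstein's weaker notion of stationarity can be reached at cost roughly $\delta^{-1}\eps^{-3}$ \cite{ZLJSJ}. For Lipschitz weakly convex functions, with $\delta$ proportional to $\eps$, the subgradient method needs $O(\eps^{-4})$ calls \cite{DD}; see \cite{LP} for lower bounds on that class. The smooth rates return when the objective is an explicit composition of convex and smooth ingredients \cite{DP,NN}, again with $\delta$ tied to $\eps$.

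Lewis and Wylie \cite{LW} proposed a model between these extremes. The objective is a maximum of $k$ smooth functions, but the oracle sees only the one that happens to be on top. Their bundle Newton method converges $k$-step quadratically to a minimizer satisfying strong second-order conditions, provided that it is given $k$ and one nearby point in each region of smoothness. They left globalization open. Since then, Zhang and Sra \cite{ZS} have recovered the smooth first-order rate for weakly convex functions with unknown pieces, and Lin and Zhang \cite{LZ} have accelerated the convex case. Closest to the present work, Gebken and Ulbrich use Taylor polynomials as cutting planes, obtaining local superlinear convergence under a growth condition \cite{GU1} and global convergence to critical points \cite{GU2}.

Two basic questions about the model remain. What does it cost to reach the two tolerances from an arbitrary starting point, with no regularity assumption? And how much of that cost is due to the components being hidden? Let $L$ be the Lipschitz constant of their $p$th derivatives, let $\Delta$ bound the initial objective gap, and set $r=(\eps/L)^{1/p}$. For $k\ge2$, when $\eps r/\Delta$ and $\delta/r$ are below a constant, we show that the worst-case number of calls, over all dimensions, is
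\begin{equation}\label{answer}
k\Big(\frac{\Delta L^{1/p}}{\eps^{(p+1)/p}}~+~\log\log\frac r\delta\Big)
\end{equation}
up to factors depending only on $p$. (Logarithms are to base two.)

The second term shows that Newton-like behavior in the distance tolerance needs no nondegeneracy. For fixed $\eps$, our iterates converge to an $\eps$-stationary point, not necessarily a minimizer, with order $p+1$ every $k$ calls. The constants are explicit and independent of the dimension, even for a first-order oracle. The lower bound holds for randomized methods that may, in addition, inspect a component of their choice at every call. In the worst case, then, hiding the components costs only a constant factor. Moreover the factor $k$ cannot be amortized, in contrast with nonconvex finite sums, where randomization reduces its first-order counterpart to $\sqrt k$ \cite{FLLZ}.

The first term of the upper bound follows easily from the inner loop of \cite{GU1,GU2}. Our contributions are the second term, the matching lower bounds, and a variant that avoids the nonconvex subproblems of the basic second-order method.

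\section{An algorithm for hidden max functions}
Fix an integer $p\ge1$ and a constant $L>0$. We consider objectives
\begin{equation}\label{max}
f(x)=\max_{i=1,\ldots,k}f_i(x)\qquad(x\in\R^n),
\end{equation}
where each \emph{component} $f_i$ has an $L$-Lipschitz $p$th derivative, in the operator norm induced by the Euclidean norm $|\cdot|$. We assume that the value of $f$ at the starting point is at most $\inf f+\Delta$. A component is \emph{active} at $x$ if it attains the maximum, and $\partial f(x)$ is the convex hull of the active gradients. We write $B(x,\rho)$ for a closed ball, and $\min|C|$ for the distance from zero to a set $C$.

At a point $s$, the \emph{black box} returns the degree-$p$ Taylor polynomial $q_s$, centered at $s$, of some active component $f_{i(s)}$. It does not return the index $i(s)$. Following \cite{LW}, we call a finite set $S$ of queried points a \emph{bundle}, and use the optimality measure
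\[
\Theta(S)=\min\big|\conv\{\nabla q_s(s):s\in S\}\big|.
\]

\begin{defn}
A point $\bx$ is \emph{$\eps$-stationary} if $\min|\partial f(\bx)|\le\eps$. A point within distance $\delta$ of such a point is \emph{$(\delta,\eps)$-near-stationary}. A bundle is a \emph{$(\delta,\eps)$-certificate} if $\diam S\le\delta$ and $\Theta(S)\le\eps$.
\end{defn}

\noindent
A certificate is what the stopping test in \cite{LW} asks for. We treat both goals.

If the points $s$ and $y$ lie in a common ball of radius $\rho$, Taylor's theorem gives
\begin{equation}\label{taylor}
|f_{i(s)}(y)-q_s(y)|~\le~\frac{L(2\rho)^{p+1}}{(p+1)!}~\le~e(\rho):=2L\rho^{p+1}.
\end{equation}
Our model of the objective is $\tf=\max_{s\in S}q_s$. Second-order bundle models have a long history \cite{LV}. The following loop is that of \cite{GU1,GU2}, with a norm term added.

\begin{alg}[The bundle step $\Step(x,\rho,\alpha)$]\label{step}
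The point $x$ has already been queried. Set $S=\{x\}$.
\begin{enumerate}
\item Choose $y$ minimizing $\tf+\alpha|\cdot-x|$ over $B(x,\rho)$, to within $e(\rho)$. Query $y$.
\item If $f(y)\le\tf(y)+e(\rho)$, return $y$. Otherwise add $y$ to $S$ and go to 1.
\end{enumerate}
\end{alg}

Given $\eps>0$, define radii, accuracies and slopes, for $j=0,1,2,\ldots$, by
\begin{equation}\label{params}
\rho_0=\Big(\frac{\eps}{96L}\Big)^{1/p},\quad
\gamma_j=12L\rho_j^{p+1},\quad
\rho_{j+1}=\frac{2^{j+1}\gamma_j}{\eps},\quad
\alpha_j=(1-2^{-j})\eps .
\end{equation}
In particular $\gamma_0=\eps\rho_0/8$ and $\rho_1=\rho_0/4$.

\begin{alg}[Two-phase bundle method]\label{main}
Query the starting point $x$.
\begin{enumerate}
\item \emph{Descent.} Compute $y=\Step(x,\rho_0,0)$. If $f(y)\le f(x)-\gamma_0/2$, replace $x$ by $y$ and repeat. Otherwise set $x_0=x$.
\item \emph{Localization.} For $j=1,2,3,\ldots$, compute $x_j=\Step(x_{j-1},\rho_j,\alpha_j)$.
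\end{enumerate}
\end{alg}

\subsubsection*{The role of the subproblem}
The method uses $L$ and $\eps$, but neither $k$ nor $\Delta$. When $p=1$ its subproblems are second-order cone programs. When $p\ge2$ they are nonconvex, and we require approximate global solutions. These cost no oracle calls, but we make no claim about their arithmetic cost; Section \ref{convex} addresses that issue. Since the subproblems have a positive tolerance, the new query points can be chosen in any dense set on which the oracle is defined.

\section{Motivating the method}
Consider $f=|h|$, where $h$ is a smooth function on the line with slope close to one. For small $\eps$, the only $\eps$-stationary point is the root of $h$. We cannot find it exactly, but we can find it quickly, because it is a \emph{sharp} minimizer. A model with error $\gamma$ locates it within $O(\gamma)$, and on an interval of that length the next model has error $O(\gamma^{p+1})$.

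A general max function has no sharp minimizer. However, Ekeland's principle \cite{E} creates one near any approximate minimizer, at the price of adding a cone of slope $\eps$, and that is exactly the price that $\eps$-stationarity allows. We do not know where the vertex of the cone should be. So, as in the iterative proofs of variational principles \cite{BP}, we spend the slope in installments. Raising it by $2^{-j-1}\eps$ confines the next vertex to a ball of radius $2^{j+1}\gamma_j/\eps$, and the Taylor error shrinks fast enough to absorb the factor $2^{j+1}$.

\section{The upper bound}
We begin with the bundle step. The counting argument is from \cite{GU1}.

\begin{lem}\label{inner}
Algorithm \ref{step} makes at most $k$ oracle calls. Its output $y$ and final bundle $S\subset B(x,\rho)$ satisfy, for all $y'\in B(x,\rho)$,
\[
f(y)+\alpha|y-x|~\le~\tf(y')+\alpha|y'-x|+2e(\rho)~\le~f(y')+\alpha|y'-x|+3e(\rho).
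\]
\end{lem}

\begin{proof}
If $i(y)=i(s)$ for some $s\in S$, then \eqref{taylor} gives $f(y)\le q_s(y)+e(\rho)$, and the loop stops. The points of $S$ therefore have distinct indices, so the number of calls, which is the final size of $S$, is at most $k$. The first inequality combines the stopping test with the choice of $y$. The second holds because $\tf\le f+e(\rho)$ on the ball, by \eqref{taylor}.
\end{proof}

Notice that $3e(\rho_j)=\gamma_j/2$. We next isolate what localization needs from descent.

\begin{prop}[Localization]\label{local}
Let $B=B(x_0,\rho_0)$, and suppose that
\begin{equation}\label{start}
f+\tfrac\eps2|\cdot-x_0|\ \text{ attains its minimum over $B$ at a point of } B(x_0,\rho_0/4).
\end{equation}
This holds in particular if $f(x_0)\le\min_Bf+\gamma_0$. Then the localization phase converges to a point $\bx$, with
\begin{align}
|x_j-\bx|&\le\rho_0\,2^{-(p+1)^j}&&(j\ge0),\label{rate}\\
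f(y)&\ge f(\bx)-\eps|y-\bx|&&(y\in B(\bx,\rho_0/2)).\label{ekeland}
\end{align}
In particular, $\bx$ is $\eps$-stationary.
\end{prop}

\begin{proof}
Set $v_j=2^j\rho_j/\rho_0$. From \eqref{params} we have $v_1=1/2$ and
$v_{j+1}=2^{2j-1-j(p+1)}v_j^{p+1}\le v_j^{p+1}$. Hence
\begin{equation}\label{radii}
\rho_j\le\rho_0\,2^{-j}\,2^{-(p+1)^{j-1}}\quad(j\ge1),
\qquad
\sum_{i>j}\rho_i\le\rho_0\,2^{-(p+1)^j}\quad(j\ge0).
\end{equation}
Since $|x_j-x_{j-1}|\le\rho_j$, the iterates converge and \eqref{rate} holds. Furthermore every ball $B(x_j,\rho_{j+1})$ lies in $B(x_0,\rho_0/2)$.

Let $\phi_j=f+\alpha_{j+1}|\cdot-x_j|$, and consider two statements:
\begin{itemize}
\item[$(P_j)$] $f(y)\ge f(x_j)-\alpha_j|y-x_j|-\gamma_j$ for all $y\in B$;
\item[$(Q_j)$] $\phi_j$ attains its minimum over $B$ at a point of $B(x_j,\rho_{j+1})$.
\end{itemize}
If $(P_j)$ holds, then any $y\in B$ with $|y-x_j|\ge\rho_{j+1}$ satisfies
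\[
\phi_j(y)~\ge~f(x_j)+2^{-j-1}\eps|y-x_j|-\gamma_j~\ge~\phi_j(x_j),
\]
so $(Q_j)$ holds. The case $j=0$ is the sufficient condition stated for \eqref{start}, which is just $(Q_0)$. If $(Q_j)$ holds, then Lemma \ref{inner} gives $\phi_j(x_{j+1})\le\phi_j(y)+\gamma_{j+1}$ for all $y\in B$, and the triangle inequality yields $(P_{j+1})$.

By induction $(P_j)$ holds for all $j\ge1$, and \eqref{ekeland} follows in the limit. Taking directional derivatives shows $\max\{g^Tv:g\in\partial f(\bx)\}\ge-\eps$ for all unit vectors $v$, whence $\min|\partial f(\bx)|\le\eps$.
\end{proof}

Each successful descent step lowers $f$ by at least $\gamma_0/2=\eps\rho_0/16$. When a step fails, Lemma \ref{inner} gives $f(x_0)<f(y)+\gamma_0/2\le\min_Bf+\gamma_0$, so Proposition \ref{local} applies. We have therefore established the upper half of \eqref{answer}.

\begin{thm}[Complexity of the two-phase method]\label{upper}
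For any objective \eqref{max} with initial gap at most $\Delta$, and any $\eps>0$, Algorithm \ref{main} converges to an $\eps$-stationary point $\bx$ satisfying \eqref{ekeland}. For every $j\ge0$, it produces a point within distance $\rho_0\,2^{-(p+1)^j}$ of $\bx$ after at most
\[
1+k\Big(1+\frac{16\Delta}{\eps\rho_0}+j\Big)
\]
oracle calls.
\end{thm}

Inequality \eqref{ekeland} says more than stationarity. For $k=1$ and $p=2$, applying it at opposite points of the sphere of radius $\rho_0/2$ recovers the familiar lower bound $-O(\sqrt{L\eps})$ on the eigenvalues of $\nabla^2f(\bx)$. The method also supplies certificates at the same rate.

\begin{cor}[Certificates]\label{cert}
In Proposition \ref{local}, let $\Lambda$ be a Lipschitz constant for the component gradients on $B$. For $j\ge2$, the final bundle $S$ in the computation of $x_j$ satisfies
\[
\diam S\le2\rho_j\le\rho_0\,2^{-(p+1)^{j-1}}
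\qquad\text{and}\qquad
\Theta(S)\le\tfrac{17}{16}\eps+2\Lambda\rho_j .
\]
Thus $S$ is a $(\delta,2\eps)$-certificate once $2\rho_j\le\min\{\delta,\eps/(2\Lambda)\}$.
\end{cor}

\begin{proof}
The diameter bound follows from \eqref{radii}. Write $x=x_{j-1}$ and $\rho=\rho_j$. Assuming $\Theta(S)>0$, choose a unit vector $v$ with $\nabla q_s(s)^Tv\le-\Theta(S)$ for all $s\in S$. On $B(x,\rho)$, the gradient of $f_{i(s)}$ is within $2\Lambda\rho$ of $\nabla q_s(s)$, so \eqref{taylor} gives
\[
\tf(x+\rho v)\le f(x)-\rho\,\Theta(S)+2\Lambda\rho^2+e(\rho).
\]
On the other hand, Lemma \ref{inner} and $(P_{j-1})$ give
\[
\tf(x+\rho v)\ge f(x)-\gamma_{j-1}-\alpha_j\rho-2e(\rho)=f(x)-\eps\rho-2e(\rho).
\]
Now compare the two bounds, using $3e(\rho)\le\eps\rho/16$.
\end{proof}

\begin{exa}[Nonlinear programming]
The theorem is informative even for explicit problems. To minimize $h_0$ subject to $h_i\le0$ (for $1\le i<k$), apply it to the penalty function $h_0+\beta\max\{0,h_1,\ldots,h_{k-1}\}$, where $\beta>0$. We assume Lipschitz $p$th derivatives, and that $h_0$ is bounded below. At the limit $\bx$ we obtain multipliers $\lambda_i\ge0$, with sum at most $\beta$, such that $|\nabla h_0(\bx)+\sum_i\lambda_i\nabla h_i(\bx)|\le\eps$. Either $\bx$ is exactly feasible and complementary slackness holds exactly, or the multipliers sum to $\beta$ and $\bx$ is $\big((\eps+|\nabla h_0(\bx)|)/\beta\big)$-stationary for the constraint violation. The distance to $\bx$ enters the complexity only doubly logarithmically, without any constraint qualification.
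\end{exa}

\section{Using only convex subproblems}\label{convex}
In this section $p=2$, and the components also have $\Lambda$-Lipschitz gradients on $\R^n$. We can then localize with the first-order method, whose subproblems are convex. For descent, we replace global minimization of the quadratic model by a walk of at most $\nu$ linearized steps on it. Set
\[
\rho=\frac{\eps}{96\Lambda},\qquad\eta=\Lambda\rho^2=\frac{\eps\rho}{96},\qquad
\omega=\frac{48\Lambda^2}{L\eps},\qquad
\bar e=2L(\nu\rho)^3=\frac{\nu^3\eta}{\omega}.
\]

\begin{alg}[Bundle Newton method with convex subproblems]\label{walk}
Query the starting point $x$, and set $S=\{x\}$.
\begin{enumerate}
\item Set $y=x$, and repeat the following at most $\nu$ times. Minimize
\[
\max_{s\in S}\big\{q_s(y)+\nabla q_s(y)^T(\cdot-y)\big\}
\]
over $B(y,\rho)$. If the optimal value exceeds $\tf(y)-5\eta$, declare the walk \emph{stalled} and go to 2. Otherwise move $y$ to a minimizer.
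\item Query $y$. If $f(y)>\tf(y)+\bar e$, add $y$ to $S$ and go to 1.
\item If the latest walk did not stall, set $x=y$ and $S=\{x\}$, and go to 1. Otherwise run the localization phase from $x_0=y$, with $(p,L)$ replaced by $(1,\Lambda)$.
\end{enumerate}
\end{alg}

We call the components \emph{uniformly independent} if there exist $\tau,\sigma>0$ such that, at every point $y$, the matrix with columns $\binom{\nabla f_i(y)}{1}$, for those $i$ with $f_i(y)\ge f(y)-\tau$, has full column rank and smallest singular value at least $\sigma$. This is a global form of the independence condition in \cite{LW}.

\begin{thm}[Complexity with convex subproblems]
Suppose that the components have $\Lambda$-Lipschitz gradients and $L$-Lipschitz Hessians, that $\omega\ge1$, and that $\delta\le\eps/(4\Lambda)$.
\begin{itemize}
\item[(a)] With $\nu=\lfloor\omega^{1/3}\rfloor$, Algorithm \ref{walk} finds a $(\delta,\eps)$-near-stationary point in
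\[
O\Big(k\Big(\frac{\Delta(L\Lambda)^{1/3}}{\eps^{5/3}}+\log\log\frac{\eps}{\Lambda\delta}\Big)\Big)\quad\text{oracle calls.}
\]
\item[(b)] Suppose that the components are also Lipschitz and uniformly independent. With $\nu=\lfloor\omega^{1/2}\rfloor$, for all sufficiently small $\eps$, the same holds with first term $\Delta L^{1/2}\eps^{-3/2}$.
\end{itemize}
In both cases the method solves at most $\nu$ convex subproblems per call.
\end{thm}

\begin{proof}
In both cases $\bar e\le\nu\eta$. All the walks from a center $x$ stay in $B(x,\nu\rho)$, where the Taylor error is at most $\bar e$. As in Lemma \ref{inner}, each center therefore costs at most $k$ calls. Linearizing $q_s$ causes an error of at most $\eta/2$ on $B(y,\rho)$, so each move lowers $\tf$ by at least $4\eta$. When the center changes we thus have
\[
f(y)\le\tf(x)-4\nu\eta+\bar e\le f(x)-2\nu\eta .
\]
There are consequently at most $1+\Delta/(2\nu\eta)$ centers, which gives the first terms. By Proposition \ref{local}, it remains to verify \eqref{start} at the final point $y$, with $\rho_0=\rho$.

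Since the walk stalled, the minimax theorem provides convex weights $\lambda_s$ with
\begin{equation}\label{dual}
\sum_s\lambda_s\big(\tf(y)-q_s(y)\big)+\rho\Big|\sum_s\lambda_s\nabla q_s(y)\Big|<5\eta .
\end{equation}
Define $b_i=f_i(y)-q_s(y)$ if $i=i(s)$ for some (necessarily unique) $s\in S$, and $b_i=\bar e$ otherwise. Then $|b_i|\le\bar e$ and $f_i(y)-b_i\le\tf(y)$ for all $i$. Set $\bar b=\sum_s\lambda_sb_{i(s)}$. The gradients of $f_{i(s)}$ and $q_s$ at $y$ differ by at most $2L(\nu\rho)^2\le\eta/\rho$. Hence \eqref{dual} gives
\[
f~\ge~\sum_s\lambda_sf_{i(s)}~\ge~\tf(y)+\bar b-7\eta\qquad\text{on }B(y,\rho).
\]
Outside $B(y,\rho/4)$ the term $\frac\eps2|\cdot-y|$ is at least $12\eta$. It therefore suffices to find a vector $v$ with
\begin{equation}\label{goal}
|v|\le\rho/4\qquad\text{and}\qquad f(y+v)+\tfrac\eps2|v|\le\tf(y)+\bar b+5\eta .
\end{equation}
In case (a) we have $\bar e\le\eta$, and $v=0$ works.

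In case (b), allow the implied constants to depend on $k,L,\Lambda,\tau,\sigma$ and the Lipschitz constant of the components. Thus $\rho$ has order $\eps$, $\eta$ has order $\eps^2$, and $\bar e=O(\eps^{3/2})$. Let $I=\{i:f_i(y)\ge f(y)-\tau\}$. By independence, the system
\[
\nabla f_i(y)^Tv+b_i=t\qquad(i\in I)
\]
has a solution $(v,t)=O(\eps^{3/2})$. For $i\in I$ we deduce $f_i(y+v)\le\tf(y)+t+O(\eps^3)$. For small $\eps$ the same holds for $i\notin I$, because of the gap $\tau$. By \eqref{dual}, the total weight of those $s$ with $i(s)\notin I$ is $O(\eps^2)$, and $\sum_s\lambda_s\nabla f_{i(s)}(y)=O(\eps)$. Averaging the system therefore gives $t=\bar b+O(\eps^{5/2})$, and \eqref{goal} follows for small $\eps$.
\end{proof}

\section{A guessing tool}
Both of our lower bounds rest on the fact, familiar from \cite{NY}, that a maximum discloses one coordinate at a time. We need a form that applies to unknown offsets, since smoothness allows the offsets of the components to be renewed much more often than their gradients.

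Consider a random vector $z$, uniformly distributed on $[0,1]^m$, with $m\ge1$. In each round of a game, a player names a guess $a\in\R^m$ and an index $i$, as measurable functions of the information received so far. A referee discloses $z_i$. The referee then discloses the index and value of every coordinate maximizing $|a_j-z_j|$ among those still hidden. Set $c_0=10^{-5}$, and call a guess \emph{good} if $|a-z|\le c_0\sqrt m$.

\begin{lem}\label{game}
With probability at least $19/20$, none of the first $\lfloor m/4\rfloor+1$ guesses is good.
\end{lem}

\begin{proof}
We use a compression argument in the spirit of \cite{LiW}. For an index set $I$, consider the modified game in which the referee ignores all coordinates outside $I$. (If the player requests such a coordinate, set all later guesses to zero.) Its guesses depend only on $(z_j)_{j\in I}$. They agree with those of the true game for as long as the true referee has disclosed only coordinates in $I$.

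First take $I$ to be the complement of a single index $j$. Given the other coordinates, only finitely many values of $z_j$ make $j$ tie with another hidden coordinate in a given round. So almost surely there are no such ties, and each round discloses at most two coordinates. Before any of the guesses in question, the disclosed set $I$ then has size at most $m/2$.

Now fix such a set $I$ and a round, and let $a$ be the corresponding guess in the modified game. It is independent of $(z_j)_{j\notin I}$, so Markov's inequality gives
\[
\Pr\big(|a-z|^2\le c_0^2m\big)\le\exp(m)\Big(\int_{\R}\exp(-t^2/c_0^2)\,dt\Big)^{m-|I|}\le\exp(m)(c_0\sqrt\pi)^{m/2}.
\]
There are at most $4^m$ choices of the set and the round, so the total probability is at most $(16\exp(2)\sqrt\pi\,c_0)^{m/2}<1/20$.
\end{proof}

\section{The lower bounds}
We now give the method more power. A call to the \emph{open oracle} consists of a point and an index. The answer lists the indices and full Taylor series, at that point, of the requested component and of all the active components. (Our examples have $C^\infty$ components.) To treat certificates, we use the Goldstein subdifferential \cite{G},
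\[
\partial_\delta f(x)=\conv\bigcup_{x'\in B(x,\delta)}\partial f(x').
\]
Every point $x$ in a $(\delta,\eps)$-certificate satisfies $\min|\partial_\delta f(x)|\le\eps$.

Throughout, $\kappa\colon\R\to[0,1]$ is a fixed nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. Wherever $\kappa$ vanishes, so does its Taylor series. Since $\kappa\ge0$, we also have $(\kappa')^2\le2\kappa\sup|\kappa''|$.

\subsection{The cost of descent}
We start from a chain of $T$ hidden directions, as in \cite{CDHS}, with a smooth indicator of progress, as in \cite{ACD}. Each direction is signposted by one random component, a device used for convex maxima in \cite{CJJS}. That alone is useless here, because the oracle volunteers whichever component is on top. We therefore cover the signpost with \emph{gates}, which drop below it only when the method has guessed a random vector of offsets. The same gates serve at every stage, with new offsets.

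\begin{prop}\label{descent}
There exist $C,c>0$, depending only on $p$, with the following property. For all integers $m\ge0$ and $T\ge1$ there is a random maximum $f$ of $3m+1$ functions with $C$-Lipschitz $p$th derivatives, on a fixed Euclidean space, with $f(0)-\inf f\le CT$, such that the following holds. Any deterministic method making at most $(m+1)T/40$ calls to the open oracle outputs, with probability at least $7/10$, a point that is not $(c,\frac14)$-near-stationary and at which $\min|\partial_{c/\sqrt{m+1}}f|>\frac14$.
\end{prop}

\begin{proof}
\emph{Construction.} The variables are $w\in\R^m$ and $x=(x_1,\ldots,x_T)$, with blocks $x_t\in\R^d$. For each $t$ choose, uniformly and independently,
\[
u_t\in\{\pm d^{-1/2}\}^d,\qquad j_t\in\{0,\ldots,m\},\qquad z_t\in[0,1]^m .
\]
For a constant $R\ge2$ fixed below, let $\pi(\xi)=\kappa(5-|\xi|^2/R^2)\,\xi$. Thus $|\pi|\le3R$, and $\pi(\xi)=\xi$ for $|\xi|\le2R$. Define functions of $x$ by
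\begin{align*}
y_t&=u_t^T\pi(x_t),& E_t&=\kappa(1-2b_t)\,\kappa(3-y_t)\,\kappa(3+y_t),\\
b_t&=\sum_{s<t}\kappa(5-y_s),& H_t&=\kappa(2E_t-1)\,(3-y_t).
\end{align*}
Then $0\le E_t\le1$ and $0\le H_t\le6$. Both vanish outside the closed set
$X_t=\{b_t\le\frac12,\ |y_t|\le3\}$. These sets are pairwise disjoint, since on $X_t$ we have $b_s\ge1$ for all $s>t$.

The derivatives of $y_t$ of each positive order are bounded independently of $d$ and $R$. In a sum of functions of distinct blocks, derivatives of order at least two are bounded by the largest bound for a summand. On $X_t$ the gradient of $b_t$ is bounded too, because $|\nabla b_t|^2$ is at most a constant times $b_t$, by the inequality for $(\kappa')^2$. By the chain and product rules, the derivatives of $E_t$ and $H_t$ of each order are therefore bounded independently of $d$, $R$ and $T$. Let $D\ge1$ be an absolute constant bounding the gradients of $y_t$, $E_t$ and $H_t$, and set
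\[
A=D+1,\quad K=4(AD+D+1),\quad R=14K,\quad Z=14/c_0,\quad Q=K+AD+ZD+1 .
\]
Define $\theta\colon\R\to\R$ by $\theta(0)=0$ and
\[
\theta'(y)=A\,\kappa(8-y)\big(\kappa(y-1)+\kappa(-y-1)\big).
\]
Thus $0\le\theta'\le A$ and $\theta\le8A$. Also $\theta=0$ on $[-1,1]$, and $\theta'=A$ on $(-\infty,-2]\cup[2,7]$. Finally set
\[
\Phi=\sum_t\Big(K\sqrt{R^2+|x_t|^2}-\theta(y_t)\Big),\qquad
g_i=Q\sqrt m\,w_i-Z\sum_tz_{t,i}E_t .
\]
The components of $f$ are the \emph{carriers} and \emph{gates}
\[
\Phi+1+\sum_{t:\,j_t=j}H_t\quad(0\le j\le m)
\qquad\text{and}\qquad
\Phi\pm g_i\quad(1\le i\le m).
\]
By the remarks above and the disjointness of the sets $X_t$, their derivatives of order $p+1\ge2$ are bounded in terms of $p$ alone. Every carrier lies between $\Phi+1$ and $\Phi+7$. Hence $f(0)\le\Phi(0)+Z$ and $\inf f\ge\Phi(0)-8AT$.

\medskip\noindent
\emph{Stationarity requires $y_T\ge6$.} Fix a base point $(x,w)$ with $y_T<6$, and let $U$ be the ball around it of radius $1/(3Q\sqrt{m+1})<1$. We first find a unit vector $v$, supported on one block, along which every carrier has slope at most $-\frac12$ at each point of $U$ where it is active.

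If $|x_t|\ge R$ for some $t$, take $v=-x_t/|x_t|$ in that block. On $U$, the square root term has slope at most $-K/4$, and the remaining terms contribute at most $AD+D$, which suffices.

Otherwise $\pi$ is the identity near every block of every point of $U$. Let $t$ be the first index with $y_t<6$ at the base point, and take $v=u_t$ in that block. On $U$ we have $b_t=0$ and $y_t<7$, so the square root term has slope at most $7K/R=\frac12$. Where $|y_t|\ge2$, every carrier has slope at most $\frac12-A+D=-\frac12$. Where $|y_t|<2$, we have $H_t=3-y_t>0$, so only carrier $j_t$ can be active, and its slope is at most $\frac12-1$.

Now extend $v$ by the $w$-coordinates $-\sgn g_i(x,w)/\sqrt m$. If a gate $\Phi\pm g_i$ is active somewhere in $U$, then $\pm g_i\ge1$ there. Since $g_i$ is $2Q\sqrt m$-Lipschitz, it has the same sign at the base point. The slope of that gate is therefore at most $(K+AD+ZD)-Q=-1$. The extended direction has norm at most $\sqrt2$, so every convex combination of gradients active in $U$ has norm greater than $\frac14$.

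Since $y_T$ is $D$-Lipschitz, it remains only to show that the output satisfies $|y_T|<1$ with probability at least $7/10$.

\medskip\noindent
\emph{An ideal run.} We run the method against a modified oracle, in stages $t=1,\ldots,T$. In stage $t$ we compute the answers after replacing $y_s$ by zero for all $s\ge t$, except in the last factor $3-y_t$ of $H_t$. If $|y_s|<1$ at the query for all $s\ge t$, this replacement changes no component near the query. Stage $t$ ends after the first call that either
\begin{itemize}
\item[(i)] requests carrier $j_t$, or
\item[(ii)] has $E_t>\frac12$ and $|g_i|\le7$ for all $i$, in the modified formulas.
\end{itemize}
Every other call in the stage receives the same answer as if $H_t$ were deleted. Indeed, if $E_t\le\frac12$ then the Taylor series of $H_t$ vanishes, and if some $|g_i|>7$ then no carrier is active.

Consequently the event that a given call (or the output) is produced in a stage $t\le s$, and its location on that event, do not depend on $u_s$. By Hoeffding's inequality, the probability that this event occurs with $|y_s|\ge1$ is at most $2\exp(-d/(18R^2))$. Choose $d$, of order $\log((m+2)T)$, so that the sum of these bounds over all $s$, all calls and the output is at most $1/10$. Outside this exceptional event the true and ideal runs agree until stage $T$ ends, and an output produced before then has $|y_T|<1$.

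\medskip\noindent
\emph{Most stages are long.} Let $l=\lfloor(m+1)/20\rfloor$, and call a stage \emph{short} if it is reached and ends within $l$ calls. We claim that stage $t$ is short with probability at most $1/10$. We may assume $l\ge1$, so that $m\ge1$. Condition on the random data of the earlier stages, and continue the method with $H_t$ deleted. The resulting calls are independent of $j_t$, so one of the first $l$ satisfies (i) with probability at most $l/(m+1)\le1/20$.

A player in the game of Lemma \ref{game}, with $z=z_t$, can generate the same calls. At a query with $E_t=0$, the Taylor series of $E_t$ vanishes, so the player knows the answer and may guess arbitrarily. At a query with $E_t>0$ we have
\[
g_i=ZE_t\,(a_i-z_{t,i}),\qquad\text{where}\quad a=\frac{Q\sqrt m}{ZE_t}\,w .
\]
The player guesses $a$, and names the coordinate of the requested gate, if there is one. Gates whose coordinates remain hidden are neither requested nor active, so again the player can compute the answer. Condition (ii) implies $|a_i-z_{t,i}|\le14/Z=c_0$ for all $i$, so the guess is good. By Lemma \ref{game}, this happens within $l$ calls with probability at most $1/20$, which proves the claim.

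By Markov's inequality, with probability at least $4/5$ fewer than $T/2$ stages are short. Completing all the stages then takes more than $(l+1)T/2\ge(m+1)T/40$ calls. Subtracting the probability of the exceptional event completes the proof.
\end{proof}

\subsection{The cost of localization}
For the second term we use gates alone, and renew their offsets on nested balls. In one dimension this is the classical kind of obstruction to fast root-finding; compare \cite{BWW}.

\begin{prop}\label{nested}
There exist $C>0$ and $\lambda\in(0,1)$, depending only on $p$, with the following property. For integers $m,J\ge1$, set $\ell=\lambda^{(p+2)^J}$. There is a random maximum $f$ of $2m$ functions on $\R^m$ with $C$-Lipschitz $p$th derivatives, with $f(0)-\inf f\le1$, such that the following holds. Any deterministic method making at most $mJ/8$ calls to the open oracle outputs, with probability at least $9/10$, a point that is not $(\ell,\frac14)$-near-stationary and at which $\min|\partial_{\ell/(8\sqrt m)}f|>\frac14$.
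\end{prop}

\begin{proof}
Choose $\lambda\le c_0$ so that $4\lambda\sup\kappa'\le\frac12$. Set $\ell_1=\lambda$ and $\ell_{t+1}=c_0\ell_t^{p+1}$, so that $\ell_{J+1}\ge\ell$. Take independent uniform vectors $z_1,\ldots,z_J\in[0,1]^m$, and define
\[
o_0=0,\qquad o_t=o_{t-1}+\frac{\ell_t^{p+1}}{\sqrt m}z_t,\qquad
B_t=B(o_{t-1},\ell_t),\qquad
\chi_t(w)=\kappa\Big(2-\frac{2|w-o_{t-1}|^2}{\ell_t^2}\Big).
\]
The function $\chi_t$ is positive exactly on the interior of $B_t$. It equals one near $B_{t+1}$, because $B_{t+1}\subset B(o_{t-1},\ell_t/2)$. Near any point, therefore, at most one $\chi_t$ is nonconstant. The components of $f$ are $\pm g_i$, where
\[
g(w)=\sqrt m\,\big(w-\psi(w)\big),\qquad
\psi(w)=\sum_{t=1}^J\frac{\ell_t^{p+1}}{\sqrt m}\chi_t(w)\,z_t .
\]
The functions $\ell_t^{p+1}\chi_t$ have gradients of norm at most $\frac12$, and derivatives of order $p+1$ bounded in terms of $p$. This gives the required smoothness, and clearly $f\ge0$ and $f(0)\le1$. The map $\psi$ is $\frac12$-Lipschitz and fixes $o_J$, so
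\[
f(w)\ge|w-\psi(w)|\ge\tfrac12|w-o_J| .
\]

Suppose $f(w)>4\sqrt m\,\delta$. Each $g_i$ is $2\sqrt m$-Lipschitz, so any component active somewhere in $B(w,\delta)$ is positive at $w$. Its slope along the vector $-\sgn g(w)/\sqrt m$ is therefore everywhere at most $-1+\frac12$, and so $\min|\partial_\delta f(w)|\ge\frac12$. In particular no point other than $o_J$ is $\frac14$-stationary, and both conclusions hold for any output outside $B_{J+1}$.

List the query points, followed by the output. Stage $1$ begins with the first point, and stage $t+1$ begins with the first point in $B_{t+1}$; a stage may be empty. Answers outside $B_{t+1}$ depend only on $z_1,\ldots,z_t$. Given $z_1,\ldots,z_{t-1}$, a player in the game with $z=z_t$ can thus generate stage $t$. Where $\chi_t=0$ the answer is known. At any other point outside $B_{t+1}$ we have
\[
g(w)=\ell_t^{p+1}\chi_t(w)\,(a-z_t),\qquad\text{where}\quad
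a=\frac{\sqrt m\,(w-o_{t-1})}{\ell_t^{p+1}\chi_t(w)},
\]
and the player guesses $a$, as in the previous proof. At a point $w\in B_{t+1}$, the same formula for $a$ gives a good guess, since $|a-z_t|=\sqrt m\,|w-o_t|/\ell_t^{p+1}\le c_0\sqrt m$.

By Lemma \ref{game}, the probability that stage $t$ is completed with at most $m/4$ points is at most $1/20$. With probability at least $9/10$, this happens for fewer than $J/2$ stages. An output in $B_{J+1}$ must then be preceded by more than $mJ/8$ calls.
\end{proof}

\subsection{Optimality}
Rescaling the two examples gives the lower half of \eqref{answer}.

\begin{thm}[Optimality of the two-phase method]\label{lower}
For every $p\ge1$ there exists $c_p>0$ with the following property. Let $k\ge2$ and $L,\Delta,\eps,\delta>0$, set $r=(\eps/L)^{1/p}$, and suppose $\eps r\le c_p\Delta$ and $\delta\le c_pr$. Then there is a dimension $n$ such that, for any randomized method making at most
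\[
c_p\,k\Big(\frac{\Delta}{\eps r}+\log\log\frac r\delta\Big)
\]
calls to the open oracle, there exists a maximum $f$ of at most $k$ smooth functions on $\R^n$, with $L$-Lipschitz $p$th derivatives and $f(0)-\inf f\le\Delta$, on which the method outputs a $(\delta,\eps)$-near-stationary point with probability less than $\frac12$. If $\delta\le c_pr/k$, the same holds for $(\delta,\eps)$-certificates.
\end{thm}

\begin{proof}
Let $C\ge1$ serve for both propositions, and set $h=(4C)^{1/p}r\ge r$. Replace either example $f$ by $4\eps h\,f(\cdot/h)$. The $p$th derivatives become $L$-Lipschitz, the threshold $\frac14$ becomes $\eps$, and distances are multiplied by $h$. Below, we take $c_p$ as small as needed.

In Proposition \ref{descent}, choose $m=\lfloor(k-1)/3\rfloor$ and $T=\lfloor\Delta/(4C\eps h)\rfloor\ge1$. The initial gap is at most $\Delta$. We have $\delta/h\le c$, and in the certificate case $\delta/h\le c/\sqrt{m+1}$. Since $m+1\ge k/3$, the number of calls excluded is at least a positive multiple of $k\Delta/(\eps r)$.

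In Proposition \ref{nested}, choose $m=\lfloor k/2\rfloor$, and let $J$ be the largest integer for which $\ell=\lambda^{(p+2)^J}\ge\sqrt{\delta/r}$. Then $J\ge1$, and $J$ is at least a positive multiple of $\log\log(r/\delta)$. The initial gap is at most $4\eps h\le\Delta$. We have $\delta/h\le\ell$, and in the certificate case
\[
8\sqrt m\,\delta/h\le8\sqrt{k\delta/r}\,\sqrt{\delta/r}\le\ell .
\]
The number of calls excluded is at least a positive multiple of $k\log\log(r/\delta)$.

Use whichever example gives the larger bound. For a method that outputs a bundle, regard any one of its points as the output. Every deterministic method then succeeds with probability at most $3/10$ over the random objective. Averaging over the random choices of a randomized method shows that it succeeds with probability at most $3/10$ on some fixed objective.
\end{proof}

\subsubsection*{Remaining questions}
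We do not know whether the exponent $3/2$ can be attained for all $k$, without an independence assumption, by a method whose arithmetic cost is polynomial. For certificates, our lower bound leaves open the range of diameters between $r/k$ and $r$. Finally, the upper bounds count components, so they say nothing useful about the eigenvalue functions on which the method of \cite{LW} also performs well.

\end{document}
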